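# A SHORT PROOF OF THE TUNING THEOREM FOR A BAYESIAN ESTIMATOR WITH SIMULATED TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohatsu-Higa, Vayatis and Yasuda studied Bayesian estimation of a parameter in a compact interval from $N$ steps of a stationary Markov chain, with the transition density replaced by a Gaussian kernel estimate built from simulations. Under regularity, identifiability, moment and bias assumptions, they showed how to tune the bandwidth and the number of simulations to obtain an almost sure error of order $N^{-1/2+\epsilon}$, $0<\epsilon<1/2$. We give a short proof of this theorem. It rests on a Hellinger supermartingale, Jensen's inequality and a moment bound for maxima of independent sums. The argument needs fewer assumptions: ergodicity replaces the mixing rate, and the tuning inequality is weaker.

*Key words and phrases.* Bayesian estimation, Monte Carlo simulation, kernel density estimation, Hellinger affinity.

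## 1. Introduction

Let $Y_0,Y_1,\dots$ be a stationary Markov chain whose transition density $p_\theta$ and invariant density $\mu_\theta$ depend on a scalar parameter with true value $\theta_0$. Given a prior density $\pi$, the Bayesian estimator of $f(\theta_0)$ is

$$
E_N[f]:=\frac{\int f(\theta)\,\mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)\,d\theta}{\int \mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)\,d\theta}. \tag{1}
$$

When $p_\theta$ is unknown, one can simulate an approximate transition $n$ times, for example by an Euler scheme with $m$ steps, and form a kernel estimate $\hat p_\theta$ with bandwidth $h$. Substituting $\hat p_\theta$ for $p_\theta$ in (1) gives an estimator $\hat E^n_{N,m}[f]$. The tuning problem is to choose $m,n,h$ as functions of $N$ so that

$$
\hat E^n_{N,m}[f]-f(\theta_0)=O(N^{-1/2+\epsilon})\quad\text{a.s.} \tag{2}
$$

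Kohatsu-Higa, Vayatis and Yasuda [8] solved this problem in two stages. Their Theorem 2.3 derives (2) from a bound on the error of the simulated score. Their main result, Theorem 6.12, verifies that bound for $n\asymp N^{\alpha_1}$ and $h\asymp N^{-\alpha_2}$. The first stage uses the Laplace method, a quantitative central limit theorem for mixing sequences in a Banach space, and a blocking argument. The second uses a three-dimensional net, a truncated exponential inequality and six auxiliary sequences. We know of no other proof.

We prove both theorems without these tools. Under the model conditions of Assumption 2.1 and the simulation conditions of Assumption 6.1, we obtain (2) for $0<\epsilon<1/2$ whenever

$$
\alpha_1>4\alpha_2+2\lambda+1-2\epsilon+\frac{2(1+\alpha_2+\lambda)}{r}. \tag{3}
$$

Here $N^{-\lambda}$ is the order of a lower bound for the mean of $\hat p_\theta$ on the range of the data, and $r\ge2$ is the order of a moment of the $\theta$-derivative of the simulator. The hypotheses of [8] imply ours, including (3). We do not address their verification for particular diffusions.

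The ingredients have a long history. Square roots of likelihood ratios underlie the theory of Hellinger processes (Jacod and Shiryaev [7]) and Walker's approach to Bayesian consistency [11], which is carried to Markov models in [1]. Combining them with finite nets and exponential moment bounds is standard; see Zhang [13]. Posterior rates for Markov chains appear in Ghosal and van der Vaart [5] and Xing [12]. The almost sure result of [12] assumes that all transition densities are comparable to one fixed density, which is not assumed here. Kernel simulated likelihoods are studied by Fermanian and Salanié [4] and Kristensen and Shin [9], and Ogden [10] assesses approximate likelihoods through their score error. The maximal inequality we use is Nemirovski's [2, 3]. From [8] we keep the framework, the passage through the mean of $\hat p_\theta$, the restriction of the data to a growing box, and the use of nets with the Borel–Cantelli lemma.

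**Idea of the Proof.** The required rate leaves room for logarithmic factors, so a union bound over polynomially many points costs nothing.

At a fixed $\theta$, identifiability turns the square root of the likelihood ratio, multiplied by an exponential quadratic weight, into a supermartingale. A union bound then places the log-likelihood ratio below a parabola of height $O(\ln N)$. A small error in the score only shifts this parabola, and Jensen's inequality bounds the posterior second moment.

For the tuning, we condition on the data. The kernel estimate is then needed at only $N$ pairs of points, and one maximal inequality handles both the estimate and its derivative. Hölder's inequality controls the remaining ratio.

Section 2 gives the framework and a stability result, and Section 3 compares its hypotheses with those of [8]. Sections 4 and 5 prove it. Section 6 contains the main theorem and the deduction of [8, Theorem 6.12]. Two short verifications are collected in the Appendix.

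## 2. Framework and a Stability Result

**Notation.** We write $\partial=\partial/\partial\theta$, and $\|\cdot\|_r$ for the $L^r$ norm. A differentiable function of $\theta$ is continuous on the parameter interval and differentiable in its interior, where suprema of derivatives are taken. Constants $C$ do not depend on $N,\theta,y,z$. In almost sure statements, $C$ and the constants in $O(\cdot)$ may be random.

### 2.1. Framework

Let $\Theta=[\theta^l,\theta^u]$ contain $\theta_0$ in its interior. As in [8], the data and the simulations live on the two factors of a product space, with laws $P$ and $\hat P$.

**(i). (Observations)** $(Y_i)_{i\ge0}$ is a stationary real Markov chain with transition density $p_{\theta_0}$.

**(ii). (Simulations)** For each $N$, $X^y(\theta)=X^y_{(m(N))}(\theta)$ is a measurable random field which approximates one transition from $y$. We draw $n=n(N)$ independent copies of this field. No relation between different values of $N$ is required.

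**(iii). (Kernel estimate)** For a probability kernel $K$ and $h=h(N)>0$, set

$$
W_\theta(y,z):=\frac1hK\Big(\frac{X^y(\theta)-z}{h}\Big),\qquad \hat p_\theta:=\frac1n\sum_{k=1}^nW^{(k)}_\theta,\qquad \bar p_\theta:=\hat E[W_\theta],
$$

where $W^{(k)}$ is built from the $k$-th copy. The dependence on $N$ is suppressed.

**(iv). (Posterior averages)** Let

$$
\ell_N(\theta):=\sum_{i=1}^N\ln\frac{p_\theta}{p_{\theta_0}}(Y_{i-1},Y_i),
$$

and define $\hat\ell_N,\bar\ell_N$ in the same way from $\hat p,\bar p$. With $\zeta(\theta):=\mu_\theta(Y_0)\pi(\theta)$, put

$$
\langle f\rangle_g:=\frac{\int_\Theta fe^{g}\zeta\,d\theta}{\int_\Theta e^{g}\zeta\,d\theta}.
$$

Thus $E_N[f]=\langle f\rangle_{\ell_N}$ and $\hat E^n_{N,m}[f]=\langle f\rangle_{\hat\ell_N}$.

### 2.2. A Stability Result

**Assumption 2.1.**

1. *(Ergodicity)* The sequence $(Y_i)$ is ergodic.
2. *(Prior)* The functions $\pi$ and $\theta\mapsto\mu_\theta(y)$, $y\in\mathbb R$, are continuous and positive on $\Theta$.
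3. *(Score)* Each function $\theta\mapsto p_\theta(y,z)$ is positive and differentiable, and $G:=\sup_\theta|\partial\ln p_\theta|$ satisfies $E[G(Y_0,Y_1)]<\infty$.
4. *(Identifiability)* There is a function $c\ge0$ with $0<E[c(Y_0)^2]<\infty$ such that
$$
\int|p_\theta(y,z)-p_{\theta_0}(y,z)|\,dz\ge c(y)|\theta-\theta_0|\qquad\text{for all }y,\theta.
$$

**Theorem 2.2.** *Let Assumption 2.1 hold and let $f\in C^1(\Theta)$. There is a finite random variable $\Xi$ such that, almost surely, for all $N\ge2$ and all differentiable $g:\Theta\to\mathbb R$,*

$$
|\langle f\rangle_g-f(\theta_0)|\le\Xi\left(\sqrt{\frac{\ln N}{N}}+\frac1N\sup_\theta|\partial g-\partial\ell_N|\right).
$$

Taking $g=\ell_N$ and $g=\hat\ell_N$ gives the following.

**Corollary 2.3.** *Under the same assumptions, $E_N[f]-f(\theta_0)=O(\sqrt{\ln N/N})$ a.s. Suppose also that, for some $\epsilon>0$, the functions $\hat\ell_N,\bar\ell_N$ are differentiable for large $N$ and*

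$$
\sup_\theta|\partial\hat\ell_N-\partial\bar\ell_N|+\sup_\theta|\partial\bar\ell_N-\partial\ell_N|=O(N^{1/2+\epsilon})\quad\text{a.s.} \tag{4}
$$

*Then there are finite random variables $\Xi_1,\Xi_2$ such that, almost surely, for all $N$,*

$$
|E_N[f]-f(\theta_0)|\le\frac{\Xi_1}{N^{1/2-\epsilon}},\qquad
|\hat E^n_{N,m}[f]-f(\theta_0)|\le\frac{\Xi_2}{N^{1/2-\epsilon}},\qquad
|E_N[f]-\hat E^n_{N,m}[f]|\le\frac{\Xi_1+\Xi_2}{N^{1/2-\epsilon}}. \tag{5}
$$

## 3. Understanding the hypotheses

Assumption 2.2 (1)–(5) of [8] implies our Assumption 2.1. A stationary $\alpha$-mixing sequence is ergodic, and the conditions on the prior, positivity and identifiability are assumed there. Moreover,

$$
G\le|\partial\ln p_{\theta_0}|+\int_\Theta|\partial^2\ln p_\theta|\,d\theta,
$$

which is integrable by the moment bounds in part (5) of that assumption. Part (6) is our condition (4), written with a supremum over $N$. Hence Corollary 2.3 contains [8, Theorem 2.3], with the exponent understood as follows.

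**Remark 3.1.** That theorem is worded for every positive exponent. Its proof, however, treats exponents larger than the $\epsilon$ in (4), with constants depending on the exponent, and [8, Theorem 6.12] uses the same $\epsilon$ in hypothesis and conclusion. We obtain every positive exponent for $E_N[f]$, and every exponent at least $\epsilon$ for $\hat E^n_{N,m}[f]$.

The latter restriction is necessary. Let $0<\epsilon<1/2$, let the $Y_i$ be independent $\mathcal N(\theta_0,1)$ variables, and let $K$ be the standard Gaussian density. Fix $h<1$ and take $X^y(\theta)=\theta+N^{\epsilon-1/2}+\sqrt{1-h^2}\,Z$ with $Z$ standard normal. Then $\partial\bar\ell_N=\partial\ell_N-N^{1/2+\epsilon}$. By the uniform law of large numbers, $n(N)$ can be chosen so that $\sup_\theta|\partial\hat\ell_N-\partial\bar\ell_N|>1$ has probability at most $N^{-2}$. Thus (4) holds. Up to a factor bounded above and below, the simulated posterior is a Gaussian density restricted to $\Theta$, with variance $1/N$ and centre $N^{-1}\sum_{i=1}^NY_i-N^{\epsilon-1/2}$. For $f(\theta)=\theta$, the error is therefore asymptotic to $-N^{\epsilon-1/2}$.

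## 4. Proof of Theorem 2.2

Write $t:=\theta-\theta_0$. All the probability needed for the theorem is in the next statement, which is proved in Section 5.

**Proposition 4.1.** *Under Assumption 2.1 there are constants $L,\kappa>0$ such that, almost surely, for all large $N$ and all $\theta$,*

$$
\textbf{(i)}\ \ |\partial\ell_N(\theta)|\le LN,\qquad\qquad \textbf{(ii)}\ \ \ell_N(\theta)\le7\ln N-2\kappa Nt^2 .
$$

*Proof of Theorem 2.2.* Fix a data path for which the proposition holds, and put $\delta:=N^{-1}\sup_\theta|\partial g-\partial\ell_N|$. Since $f$ is bounded, we may assume that $N$ is large and $\delta\le1$. Subtracting a constant from $g$, we may also assume $g(\theta_0)=0$.

By (i), $g\ge-(L+1)$ on $\{|t|\le1/N\}$. As $\zeta$ lies between two positive constants,

$$
\int_\Theta e^g\zeta\,d\theta\ge\frac1{CN}.
$$

By (ii) and the inequality $\delta|t|\le\kappa t^2+\delta^2/(4\kappa)$,

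$$
g(\theta)\le\ell_N(\theta)+N\delta|t|\le7\ln N-\kappa Nt^2+\frac{N\delta^2}{4\kappa}.
$$

Jensen's inequality and these two bounds give

$$
\exp\big(\kappa N\langle t^2\rangle_g\big)\le\big\langle e^{\kappa Nt^2}\big\rangle_g\le CN^8\exp\Big(\frac{N\delta^2}{4\kappa}\Big).
$$

Hence $\langle t^2\rangle_g\le C(\ln N/N+\delta^2)$, with $C$ independent of $g$. Finally, $|f(\theta)-f(\theta_0)|\le C|t|$, so $|\langle f\rangle_g-f(\theta_0)|\le C\langle t^2\rangle_g^{1/2}$. $\square$

## 5. Proof of Proposition 4.1

Part (i) follows from the ergodic theorem, because $|\partial\ell_N|\le\sum_{i=1}^NG(Y_{i-1},Y_i)$.

For part (ii), let $\rho_\theta(y):=\int\sqrt{p_\theta(y,z)p_{\theta_0}(y,z)}\,dz$. Factor $p_\theta-p_{\theta_0}$ as a difference of squares. Identifiability and the Cauchy–Schwarz inequality give

$$
c(y)^2t^2\le\big(2-2\rho_\theta(y)\big)\big(2+2\rho_\theta(y)\big),
\qquad\text{so}\qquad \rho_\theta(y)\le e^{-c(y)^2t^2/8}. \tag{6}
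$$

Define

$$
V_N:=\frac14\sum_{i=1}^Nc(Y_{i-1})^2,\qquad F_N(\theta):=\ell_N(\theta)+V_Nt^2 .
$$

Then

$$
e^{F_N(\theta)/2}=\prod_{i=1}^N\sqrt{\frac{p_\theta}{p_{\theta_0}}(Y_{i-1},Y_i)}\;e^{c(Y_{i-1})^2t^2/8}.
$$

Given $Y_0,\dots,Y_{i-1}$, the $i$-th factor has mean $\rho_\theta(Y_{i-1})e^{c(Y_{i-1})^2t^2/8}$, which is at most $1$ by (6). Therefore $E[e^{F_N(\theta)/2}]\le1$, and

$$
P\big(F_N(\theta)>6\ln N\big)\le N^{-3}.
$$

Take the midpoints of $N$ equal subintervals of $\Theta$. By a union bound and the Borel–Cantelli lemma, almost surely $F_N\le6\ln N$ at all these points for large $N$.

The ergodic theorem gives $V_N/N\to3\kappa$, where $\kappa:=E[c(Y_0)^2]/12>0$. Together with (i), this shows that $F_N$ has Lipschitz constant $O(N)$. Thus $\sup_\theta F_N\le6\ln N+O(1)$. Since eventually $V_N\ge2\kappa N$, part (ii) follows. $\square$

## 6. Main Theorem: Parameter Tuning and Condition (4)

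Fix $\epsilon\in(0,1/2)$. This is the range used in [8, Proposition 4.1]; for $\epsilon\ge1/2$ the bounds (5) are trivial because $f$ is bounded. Fix also positive constants $\alpha_1,\alpha_2,c_2,\lambda$, and let

$$
n\asymp N^{\alpha_1},\qquad h\asymp N^{-\alpha_2},\qquad a_N:=\sqrt{c_2\ln N},\qquad B_N:=(-a_N,a_N)^2\times\Theta .
$$

**Assumption 6.1.** The following hold for large $N$, with deterministic constants.

**(S1).** *(Tails)* $E[\exp(Y_0^2/c_2)]<\infty$.

**(S2).** *(Simulator)* $K$ is the standard Gaussian density, and $X^y(\theta)$ is a.s. twice differentiable in $\theta$. For some $r\ge2$ and $s,b>0$, the random variables
$$
D_j:=\sup_{|y|<a_N,\ \theta}|\partial^jX^y(\theta)|,\qquad j=1,2,
$$
satisfy $\|D_1\|_r\le Ca_N$ and $\hat E[D_2^s]\le CN^b$.

**(S3).** *(Mean density)* On $B_N$, $\ \bar p\ge N^{-\lambda}/C$ and $|\partial\bar p|+|\partial^2\bar p|\le C$.

**(S4).** *(Bias)* On $B_N$, $\ |p-\bar p|+|\partial p-\partial\bar p|\le CN^{\epsilon-1/2-2\lambda}$.

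The parameter $m$ enters only through these conditions. By (S1) and stationarity,

$$
\sum_{i\ge1}P(|Y_i|\ge a_i)=\sum_{i\ge1}P\big(e^{Y_0^2/c_2}\ge i\big)<\infty .
$$

Since $a_N\uparrow\infty$, the Borel–Cantelli lemma shows that almost surely $\max_{0\le i\le N}|Y_i|<a_N$ for large $N$. We fix such a data path. By Fubini's theorem, it suffices to prove (4) $\hat P$-almost surely. For a function $u_\theta(y,z)$, write

$$
[u]_N:=\max_{1\le i\le N}\sup_\theta|u_\theta(Y_{i-1},Y_i)| .
$$

### 6.1. Upper bound for the Monte Carlo error

**Lemma 6.2.** *Under Assumption 6.1, for every $\gamma>1/r$ and $j=0,1$,*

$$
[\partial^j(\hat p-\bar p)]_N=O\big(N^\gamma n^{-1/2}h^{-1-j}\big)\quad\text{a.s.}
$$

*Proof.* As $K,K',K''$ are bounded, on $B_N$ we have

$$
|W|\le Ch^{-1},\qquad|\partial W|\le Ch^{-2}D_1,\qquad|\partial^2W|\le Ch^{-3}D_1^2+Ch^{-2}D_2. \tag{7}
$$

In particular, $\partial\bar p=\hat E[\partial W]$ by dominated convergence.

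By (S2) and Markov's inequality, the probability that any of the $n$ copies of $D_1$ or $D_2$ exceeds a sufficiently large fixed power of $N$ is $O(N^{-2})$. The Borel–Cantelli lemma, (7) and (S3) therefore give a deterministic $A>0$ such that, almost surely for large $N$, all the functions

$$
\theta\mapsto\partial^j(\hat p_\theta-\bar p_\theta)(Y_{i-1},Y_i),\qquad 1\le i\le N,\quad j=0,1,
$$

are $N^A$-Lipschitz. Restricting $\theta$ to the midpoints of $M:=\lceil nN^A\rceil$ equal subintervals thus changes $[\partial^j(\hat p-\bar p)]_N$ by only $O(1/n)$, which is negligible.

On this grid, the values of $\partial^j(\hat p-\bar p)$ form a centred average of $n$ i.i.d. vectors in $\mathbb R^{NM}$. By (7), the maximum norm of each vector has $L^r$ norm $O(a_Nh^{-1-j})$. Since $\ln(NM)=O(\ln N)$, Lemma 7.1 shows that the maximum over the grid has $L^r$ norm

$$
O\big((\ln N)\,n^{-1/2}h^{-1-j}\big).
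$$

This maximum exceeds $N^\gamma n^{-1/2}h^{-1-j}$ with probability $O((\ln N)^rN^{-\gamma r})$, which is summable. The Borel–Cantelli lemma completes the proof. $\square$

### 6.2. Upper bound for the score of $\bar p$

**Lemma 6.3.** *Under Assumption 6.1, on $B_N$,*

$$
|\partial\ln\bar p|\le C\min\big\{N^\lambda,\ a_Nh^{-1}N^{(\alpha_2+\lambda)/r}\big\}.
$$

*Proof.* The first bound is immediate from (S3). For the second, the Gaussian kernel satisfies $|K'|^{r/(r-1)}\le CK$. With $U:=(X^y(\theta)-z)/h$, Hölder's inequality gives

$$
|\partial\bar p|\le h^{-2}\hat E\big[D_1|K'(U)|\big]\le Ca_Nh^{-2}\hat E[K(U)]^{1-1/r}=Ca_Nh^{-2}(h\bar p)^{1-1/r}.
$$

Divide by $\bar p$ and use $h\bar p\ge N^{-\alpha_2-\lambda}/C$. $\square$

### 6.3. Main Theorem: Tuning for $n$ and $h$

**Theorem 6.4.** *Let $0<\epsilon<1/2$, $n\asymp N^{\alpha_1}$ and $h\asymp N^{-\alpha_2}$. Suppose that Assumptions 2.1 and 6.1 and the tuning inequality (3) hold. Then (4) holds, and so do the three bounds (5) for every $f\in C^1(\Theta)$.*

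*Proof.* By (3), we can choose $\gamma>1/r$ such that

$$
\beta:=\lambda+\gamma-\frac{\alpha_1}2+2\alpha_2+\frac{\alpha_2+\lambda}{r}<\epsilon-\frac12<0 .
$$

Let $q$ be either $\hat p$ or $p$. Lemma 6.2 in the first case, and (S4) in the second, give $[q-\bar p]_N=o(N^{-\lambda})$. By (S3), for large $N$ we have $q\ge N^{-\lambda}/C$ at every observed pair and every $\theta$. The identity

$$
\partial\ln q-\partial\ln\bar p=\frac{\partial(q-\bar p)-(q-\bar p)\,\partial\ln\bar p}{q}
$$

therefore yields

$$
[\partial\ln q-\partial\ln\bar p]_N\le CN^\lambda\Big([\partial(q-\bar p)]_N+[q-\bar p]_N\,[\partial\ln\bar p]_N\Big). \tag{8}
$$

For $q=\hat p$, Lemma 6.2 and the second bound of Lemma 6.3 make the right side $O(a_NN^\beta)$. For $q=p$, (S4) and the first bound of Lemma 6.3 make it $O(N^{\epsilon-1/2})$. In both cases it is $O(N^{\epsilon-1/2})$.

Summing over the $N$ observed pairs gives (4), and Corollary 2.3 gives (5). The first part of the argument used only Assumption 6.1, (3) and the differentiability of $p$. $\square$

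### 6.4. Deduction of the original tuning theorem

Assume the hypotheses of [8, Theorem 6.12], and put $\lambda:=\varphi_2c_2/\Delta$ in the notation of that paper. Labels in the right column below refer to [8].

| Condition here | Hypotheses in [8] that imply it |
|---|---|
| (S1) | (ii), that is $E[e^{c_1Y_1^2}]<\infty$, with $c_1>2/c_2$ |
| (S2), with $r=\dot r_6$ and $s=\dot r_4$ | (H2), (H7), (H7′) and the moment bounds in (viii), (vi), since $D_1\le a_N\dot Z_{6,N}$ and $D_2\le a_Nh^{-1}\dot Z_{4,N}$ |
| (S3) | (H1), (H5), (H5′) |
| (S4) | (30), with $a_1(N)$ the bias bound defined by (29) |

It remains to check $r\ge2$ and (3). The tuning inequality (36) of [8] can be written as

$$
\alpha_1>8\alpha_2+2\lambda+1-2\epsilon+\frac{2(\alpha_1+\gamma_3)}{r_3}+\frac{2(\alpha_1+\dot\gamma_6)}{\dot r_6}, \tag{9}
$$

where $r_3,\dot r_6>0$ and $\gamma_3,\dot\gamma_6>1$. Since $1-2\epsilon>0$, it forces $\dot r_6>2$ and $\alpha_1>\alpha_2+\lambda$. Hence $\alpha_1+\dot\gamma_6>1+\alpha_2+\lambda$, and (9) implies (3).

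The proof of Theorem 6.4 thus gives (4). For each fixed $N$, the suprema in (4) are finite, because the densities in [8] are positive and smooth in $\theta$ on a compact interval. So (4) is exactly Assumption 2.2 (6) of [8]. Under the other parts of that assumption, Section 3 and Corollary 2.3 give the three error bounds of [8, Theorem 6.12]. That theorem also lists some intermediate conditions on auxiliary sequences. We do not need them, but check them in Section 7.2.

If (S2) holds for every $r$, the condition $\alpha_1>4\alpha_2+2\lambda+1-2\epsilon$ suffices. The corresponding limit of (9) has $8\alpha_2$ in place of $4\alpha_2$.

## 7. Appendix

### 7.1. Nemirovski's moment inequality

The following lemma is known; see [3] for $r=2$ and [2, Chapter 14] for higher moments. Its proof uses Khintchine's inequality [6]: for independent symmetric signs $\sigma_k$, real numbers $x_k$ and $q\ge2$,

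$$
\Big\|\sum_k\sigma_kx_k\Big\|_q\le\sqrt q\,\Big(\sum_kx_k^2\Big)^{1/2}.
$$

**Lemma 7.1.** *Let $r\ge2$, and let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in $\mathbb R^d$ with finite $r$-th moment. Then, with $|\cdot|_\infty$ the maximum norm,*

$$
\bigg\|\,\Big|\frac1n\sum_{k=1}^n(\xi_k-E\xi_k)\Big|_\infty\bigg\|_r\le2e\sqrt{\frac{r+\ln d}{n}}\;\big\|\,|\xi_1|_\infty\big\|_r .
$$

*Proof.* Let $(\xi_k')$ be an independent copy of $(\xi_k)$, and let the signs be independent of both. Jensen's inequality and symmetry give

$$
\Big\|\,\big|\textstyle\sum_k(\xi_k-E\xi_k)\big|_\infty\Big\|_r\le\Big\|\,\big|\sum_k\sigma_k(\xi_k-\xi_k')\big|_\infty\Big\|_r\le2\Big\|\,\big|\sum_k\sigma_k\xi_k\big|_\infty\Big\|_r .
$$

Put $q:=r+\ln d$, so that $d^{1/q}\le e$. Conditionally on the $\xi_k$,

$$
\Big(E_\sigma\big|\textstyle\sum_k\sigma_k\xi_k\big|_\infty^r\Big)^{1/r}\le\Big(\sum_{l=1}^dE_\sigma\big|\sum_k\sigma_k\xi_{k,l}\big|^q\Big)^{1/q}\le e\sqrt q\,\Big(\sum_k|\xi_k|_\infty^2\Big)^{1/2}.
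$$

Take $L^r$ norms and apply Minkowski's inequality in $L^{r/2}$. $\square$

### 7.2. The auxiliary conditions in the original statement

This subsection uses the notation and hypotheses of [8, Theorem 6.12], and is not needed for Theorem 6.4. Condition (H0) holds because $\sum_NN^{1-c_1c_2}<\infty$. Essentially as in [8], take any polynomially bounded $\nu_N$ and

$$
b_{3,N}=a_N^2h^{-2}(nN^{\gamma_3})^{1/r_3},\qquad b_{4,N}=(nN^2)^{1/r_4},\qquad\dot b_{4,N}=(nN^2)^{1/\dot r_4},
$$

$$
\dot b_{6,N}=(nN^{\dot\gamma_6})^{1/\dot r_6},\qquad\eta_N=N^{\epsilon-1/2-\lambda}/b_{3,N}.
$$

By the assumed moment bounds, the series in (H3), (H4), (H4′) and (H6a′) have terms of order at most $N^{-\gamma_3}$, $N^{-2}$, $N^{-2}$ and $N^{-\dot\gamma_6}$. They therefore converge.

By (9), $n\eta_N^2h^4/(\dot b_{6,N}a_N)^2$ eventually exceeds a positive power of $N$, and so does $n\eta_N^2h^2$. This gives (H6′) and (H6).

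Finally, inequality (35) of [8] gives

$$
\big(\eta_Nh^2/(\dot b_{6,N}^2a_N)\big)^{\dot q_6}=O(n^{-1-\dot\alpha_6})
$$

for some $\dot\alpha_6>0$. Together with $\eta_Nh^2/(\dot b_{6,N}a_N)\to0$ and the moment bound in (ix), this proves (H6b′).
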